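# On the loss of M-stationary points under scenario approximation: an example from electricity spot market modeling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Henrion and Römisch identified the interior M-stationary points of an equilibrium problem with equilibrium constraints (EPEC) that models an electricity market with finitely many demand scenarios. We show that this approach can break down once generation bounds become active. For every $\eta>0$ we construct a market with three generators, a demand density, and an interval of costs for one generator on which the stochastic EPEC has a unique, nondegenerate solution. Yet every sufficiently accurate approximation by distinct scenarios from the support has, for all but a fraction $\eta$ of these costs, no M-stationary point except spurious ones at which some generator never produces. For each fixed cost in the interval, Monte Carlo sampling fails in the same way with asymptotic probability at least $1-\eta$. With $K$ scenarios, the smallest residual of the M-stationarity system near the solution is at least of order $1/K$ for most of the costs, and this order is attained. Clarke stationary points, in contrast, survive the approximation.

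**Keywords:** Electricity markets, stochastic EPEC, M-stationarity, co-derivative, scenario approximation, non-existence, lower bound.

## 1 Introduction

In [6], R. Henrion and W. Römisch studied generators who submit linear bid coefficients $\alpha_i>0$ before a random demand is observed. If the demand has finitely many distinct scenarios, the game takes the form

$$\min_{\alpha_i,z}\{f_i(\alpha_i,z)\mid 0\in F(\alpha,z)+N_G(z)\}\qquad(i=1,\dots,N).\tag{SEPEC}$$

Here $z$ collects the outputs and flows in all scenarios, $-f_i$ is an expected profit, $F$ is linear and $G$ is a polyhedron. By a theorem of Outrata [8] (see [6, Theorem 1.1]), every solution is *M-stationary*: for each $i$ there is a multiplier $v^i$ with

$$0=\nabla_{\alpha_i}f_i+(\nabla_{\alpha_i}F)^Tv^i,\tag{1}$$

$$0\in\nabla_zf_i+(\nabla_zF)^Tv^i+D^*N_G(z,-F(\alpha,z))(v^i),\tag{2}$$

where $D^*$ is Mordukhovich's co-derivative. In [6], the co-derivative is computed for arbitrary polyhedra. Conditions (1) and (2) are then turned into linear equations at *interior* points, where no output or flow reaches a bound.

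It is natural to hope that the restriction to interior points is only a convenience. One would approximate the true demand distribution by scenarios, solve (1) and (2) with the general co-derivative formula, and obtain an approximation of the true equilibrium. We show that this can fail however many scenarios are used, because there may be no relevant solution of (1) and (2) to find.

In our markets $\alpha$ determines $z$, so we identify points with bid vectors. A point is *proper* if every generator has positive expected output. This is much weaker than being interior. A point is *Clarke stationary* if, for each player, zero lies between the two one-sided derivatives of its expected profit in its own bid. The *residual* of a point is

$$\operatorname{res}(\alpha):=\max_i\ \inf\big\{|\nabla_{\alpha_i}f_i+(\nabla_{\alpha_i}F)^Tv^i|\ :\ v^i\text{ satisfies (2)}\big\}.$$

We write $\gamma_i$ for the true linear cost coefficient of generator $i$, and $|\cdot|$ for the Lebesgue measure of a set.

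**Theorem 1.1** *For every $\eta\in(0,1)$ there are a market with three generators, a distribution $P$ of a scalar demand with bounded density and compact support, a compact interval $\Gamma$ of positive length, and constants $c_0,c_1,c_2>0$ with the following properties. Let $\mathcal Q$ be the set of finitely supported distributions on $\operatorname{supp}P$ whose Kolmogorov distance from $P$ is at most $c_0$.*

*(i) For each $\gamma_2\in\Gamma$, the game with distribution $P$ has exactly one solution $\alpha^*(\gamma_2)$. It is proper, and the first order conditions have a nonsingular Jacobian there.*

*(ii) For every $Q\in\mathcal Q$, the set of $\gamma_2\in\Gamma$ for which (SEPEC) has a proper M-stationary point has measure at most $\eta|\Gamma|$. For all other $\gamma_2\in\Gamma$, (SEPEC) has no solution.*

*(iii) Fix $\gamma_2\in\Gamma$ and draw $K$ equally weighted scenarios independently from $P$. The probability that a proper M-stationary point exists has upper limit at most $\eta$ as $K\to\infty$.*

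*(iv) There is an open set $\mathcal R$ of proper points, containing all $\alpha^*(\gamma_2)$, such that for every $Q\in\mathcal Q$ with $K$ scenarios*

$$\inf_{\alpha\in\mathcal R}\operatorname{res}(\alpha)\ge c_1/K$$

*for all $\gamma_2\in\Gamma$ outside a set of measure at most $\eta|\Gamma|$. On the other hand, for every $Q\in\mathcal Q$ and $\gamma_2\in\Gamma$ there is a Clarke stationary point in $\mathcal R$ whose residual is at most $c_2$ times the largest scenario probability. These points converge to $\alpha^*(\gamma_2)$ as $Q\to P$ weakly.*

Since $P$ has a density, every sequence of finitely supported distributions on $\operatorname{supp}P$ that converges weakly to $P$ eventually lies in $\mathcal Q$. Thus (ii) and (iv) apply to every consistent way of choosing scenarios from the support and weighting them, provided it does not use the value of $\gamma_2$. Equally weighted quantiles show that the order $1/K$ in (iv) is sharp. Properness cannot be omitted (Remark 3.3). The example uses widely separated scales, and we make no claim about how often the effect occurs with realistic data.

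It is known that multi-leader-follower games may lack solutions; see Pang and Fukushima [9] and, for electricity markets, Hu and Ralph [7]. The observation that a rival's capacity limit makes profits nonconcave goes back to Edgeworth [3]. In Theorem 1.1 the underlying game has a well-behaved solution, and discretization makes even the necessary conditions unsolvable at proper points.

The co-derivative calculus of [6] rests on [2] and was developed further in [4]. Henrion, Outrata and Surowiec [5] derived M-stationarity conditions for a related spot market model. These results describe the conditions that a given solution must satisfy.

Earlier results on sampling concern convergence. Xu and Ye [10] proved convergence of sampled M-stationary points for a single leader. For several players, DeMiguel and Xu [1] treated a Stackelberg model, and Xu and Zhang [11] proved convergence of sampled equilibria and Clarke stationary points. With a single leader whose objective is approximated uniformly, a strict local minimizer always has approximating local minimizers nearby, so stationary points are not lost. Theorem 1.1 shows that this persistence fails for M-stationarity with three leaders. We know of no earlier example of this kind.

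## 2 A spot market with three generators

We use the model of [6, Section 4.3] on a path with three nodes and incidence matrix $B$. The whole demand $D$ is located at node 1. In each scenario the system operator solves

$$\min_{q,y}\Big\{\sum_i(\alpha_iq_i+\delta_iq_i^2)\ \Big|\ q+By\ge(D,0,0)^T,\ 0\le q\le\hat q,\ -\hat y\le y\le\hat y\Big\}.$$

The set $G$ is the product of these feasible sets, and the block of $F$ for a scenario is $(\alpha+2[\operatorname{diag}\delta]q,\,0)$. Generator $i$ maximizes

$$U_i(\alpha)=\mathbb E\big[(\alpha_i-\gamma_i)q_i+\delta_iq_i^2\big].$$

For any demand distribution, a *solution* is a Nash equilibrium of these payoffs in positive bids. Put $w_i:=1/(2\delta_i)$.

Fix $\lambda:=13/\eta$. Throughout, $\omega>0$ is sufficiently small in terms of $\lambda$, and constants in $O(\cdot)$ depend only on $\lambda$. Set

$$c:=\lambda(1+\omega)(2+\omega)\omega^{-5},\qquad L:=\frac{c}{1+\omega}+\frac\lambda\omega .$$

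The market data are

$$w=(\omega,1,1),\qquad \hat q=(L+40,\ 25,\ L+40),\qquad \hat y=(L+40,\ L+40),$$

$$\gamma_1=1,\qquad\gamma_3=1+\frac c\omega,\qquad\gamma_2=\gamma_3-\frac2\omega-16+b\quad(0\le b\le\lambda).$$

So $b$ parametrizes an interval $\Gamma$ of length $\lambda$. The demand is $D=L+\xi$, and we regard distributions as distributions of $\xi$. Let $P$ be the mixture of the uniform distributions on

$$I_1=[1,3],\qquad I_2=[17,19],\qquad I_3=[37,39]$$

with weights $1-\omega^3-\omega^5$, $\omega^3$ and $\omega^5$. Finally, let $c_0:=\omega^7$.

The idea is as follows. Generator 2 reaches its capacity at some demand level $t\in I_3$. When $t$ moves up past a scenario, generator 1 faces more competition and lowers its bid by a jump. Generator 2, which mostly competes with generator 1 on $I_1$, follows. Generator 3, which earns its profit mostly on $I_2$, follows only in part. As a result $t$ moves down again. To settle at the scenario, generator 1 would have to mix its two one-sided derivatives, and (2) forbids this.

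For $\xi\in[1,39]$, no line bound is active and the dispatch is

$$q_i=\min\{\hat q_i,\ w_i(\pi-\alpha_i)_+\},\qquad q_1+q_2+q_3=D,$$

with a unique price $\pi>0$. The price is strictly increasing in $\xi$. Each output is nondecreasing and 1-Lipschitz in $\xi$.

We say that generator $l$ *runs* if $q_l>0$. It is *free*, *critical* or *blocked* according as $\pi$ lies in the interior of $[\alpha_l,\alpha_l+\hat q_l/w_l]$, on its boundary, or outside it. At least one of generators 1 and 3 is free. A demand is called critical if some generator is critical there. There are at most four critical demands, so their total probability is $O(\omega^7)$ under any $Q\in\mathcal Q\cup\{P\}$.

A *selection* at a given demand is a vector $\chi\in[0,1]^3$ with $\chi_l=1$ for free and $\chi_l=0$ for blocked generators. Given a selection at each demand, put

$$W:=\sum_l\chi_lw_l,\qquad s_i:=\chi_iw_i\Big(1-\frac{\chi_iw_i}{W}\Big),\qquad g_i:=\mathbb E\big[q_i-s_i(\pi-\gamma_i)\big].\tag{3}$$

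At noncritical demands, $\partial q_i/\partial\alpha_i=-s_i$. Hence the one-sided derivatives of $U_i$ in $\alpha_i$ have the form $g_i$, with selections in $\{0,1\}^3$. Under $P$, the derivative exists and equals $g_i$. Since $\pi=\alpha_i+q_i/w_i$ whenever $s_i>0$, we also have

$$g_i=\mathbb E\big[q_i(1-s_i/w_i)\big]-(\alpha_i-\gamma_i)\,\mathbb Es_i,\qquad 0\le s_i<w_i.\tag{4}$$

In particular, $U_i$ is nondecreasing for $\alpha_i\le\gamma_i$, and strictly increasing there as long as $\mathbb Eq_i>0$.

## 3 On the co-derivative conditions at active generation bounds

We need the following formula.

**Proposition 3.1** ([6, Corollary 3.5]) *Let $C$ be a polyhedron whose active constraints at $z$ have linearly independent outer normals $n_j$, $j\in I$. Let $z^*=\sum_{j\in I}\mu_jn_j$ with $\mu_j\ge0$. If $\langle n_j,v\rangle=0$ whenever $\mu_j>0$, then*

$$D^*N_C(z,z^*)(v)=\operatorname{cone}\{n_j\mid j\in I,\ \langle n_j,v\rangle>0\}+\operatorname{span}\{n_j\mid j\in I,\ \langle n_j,v\rangle=0\}.$$

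*Otherwise the co-derivative is empty.*

**Proposition 3.2** *Fix a finite set of scenarios, a bid vector and a player $i$.*

*(a) If $v^i$ satisfies (2), then the right-hand side of (1) equals $-g_i$ for some selections. If $i\ne2$, they can be chosen with $\chi_2\in\{0,1\}$ in every scenario in which $q_2=25$ and $\pi\ge\gamma_i$.*

*(b) Every family of selections in $\{0,1\}^3$ arises in this way from some $v^i$ satisfying (2).*

**Proof.** The three demand constraints of each scenario are active with multiplier $\pi>0$. The kernel of $B^T$ consists of the constant vectors, and some generator is free. Hence the active normals are linearly independent, and Proposition 3.1 applies scenario by scenario.

Consider a scenario of probability $\theta$. Let $(v,v_y)$ be its block of $v^i$, and put $\tau:=\theta(\alpha_i+q_i/w_i-\gamma_i)$. The demand constraints require $v+Bv_y=0$, which is solvable for $v_y$ exactly if $\sum_lv_l=0$. The flow component of (2) forces the three demand normals to have a common coefficient. The output component then says that, for some $\nu\in\mathbb R$ and with $\zeta_l:=\tau\mathbf 1_{\{l=i\}}-\nu$:

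- $v_l=w_l\zeta_l$ if $l$ is free;
- $v_l=0$ if $l$ is blocked;
- $v_l=0$, or $v_l=w_l\zeta_l$, or $0<\sigma v_l\le\sigma w_l\zeta_l$, if $l$ is critical.

Here $\sigma=1$ at an upper bound and $\sigma=-1$ at a lower bound.

In every case $v_l=\chi_lw_l\zeta_l$ for a selection $\chi$. A fractional entry is needed only in the last alternative. Summing over $l$ gives $\nu=\tau\chi_iw_i/W$, and therefore

$$v_i=\tau s_i=\theta s_i(\pi-\gamma_i).$$

The right-hand side of (1) is $-\mathbb Eq_i$ plus the sum of these numbers over the scenarios, which is $-g_i$.

If $i\ne2$ and $\pi\ge\gamma_i$, then $\nu\ge0$ and $\zeta_2\le0$. So the last alternative cannot occur at the upper bound of generator 2. This proves (a). For (b), define $\nu$ and $v$ by the same formulas. ∎

We call $\alpha$ *relaxed stationary* if each player has selections, possibly different from those of the others, with $g_i=0$. M-stationary points are relaxed stationary, and so are solutions under $P$.

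**Remark 3.3** For $Q\in\mathcal Q$, improper M-stationary points always exist. Let generator 1 serve all demand, let generator 2 bid exactly the price of the highest scenario, and let generator 3 bid more. Players 2 and 3 satisfy (1) and (2) with $\chi_2=0$. Player 1 takes $\chi_2=1$ in the highest scenario, and a suitable large common shift of all bids makes $g_1=0$. Improper points are never solutions (Lemma 4.3).

## 4 Application to the three-generator market

In this section $Q\in\mathcal Q\cup\{P\}$ and $b\in[0,\lambda]$. A *scenario* is any point of $\operatorname{supp}Q$. We use the variables

$$p:=\pi-\gamma_3,\quad a_2:=\alpha_2-\gamma_3,\quad a_3:=\alpha_3-\gamma_3,\quad u:=a_3-a_2,\quad x:=L-\omega(\gamma_3-\alpha_1).$$

Whenever generator 1 runs,

$$q_1=L-x+\omega p,\qquad\omega p+q_2+q_3=\xi+x.\tag{5}$$

Let $S_1,S_{12},S_{123},S_{13}$ be the sets of noncritical $\xi\in[1,39]$ at which exactly the indicated generators are free. Put $\kappa:=1-s_1/\omega$ and $\kappa_0:=\omega/(1+\omega)$. By (3), the values are:

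| | $\kappa$ | $s_2$ | $s_3$ |
|---|---|---|---|
| $S_1$ | $1$ | $0$ | $0$ |
| $S_{12}$ | $\kappa_0$ | $\kappa_0$ | $0$ |
| $S_{123}$ | $\frac{\omega}{2+\omega}$ | $\frac{1+\omega}{2+\omega}$ | $\frac{1+\omega}{2+\omega}$ |
| $S_{13}$ | $\kappa_0$ | $0$ | $\kappa_0$ |

By the choice of $L$, whenever generator 1 runs,

$$q_1-s_1(\pi-\gamma_1)=\frac\lambda\omega-x+c(\kappa-\kappa_0)+\omega\kappa p.\tag{6}$$

By the choice of $c$, we have $c(\kappa-\kappa_0)=-\lambda\omega^{-4}$ on $S_{123}$. Write $\beta:=Q(S_{123})$. If generator 1 always runs, then

$$g_1=-x+\lambda\omega^{-4}(\omega^3-\beta)+\frac{c}{1+\omega}Q(S_1)+\omega\,\mathbb E[\kappa p]+O(\omega^2),\tag{7}$$

where the error term comes from the critical demands.

### 4.1 Location of the proper stationary points

Let $\mathcal R$ be the set of bid vectors with $a_3>0$ for which there is a $t\in(37,39)$ such that

$$I_1\subset S_{12},\qquad I_2\cup[37,t)\subset S_{123},\qquad(t,39]\subset S_{13}.$$

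This set is open, consists of proper points, and depends on neither $Q$ nor $b$.

**Lemma 4.1** *Every proper relaxed stationary point belongs to $\mathcal R$.*

**Proof.** By (4) and properness, $\alpha_i>\gamma_i$ and $\mathbb Es_i>0$ for all $i$. We first note that the following is impossible for $i\in\{1,2\}$:

$(*)$ In every scenario in which generator $i$ runs, generators $i$ and 3 are both free and $q_i\le38$.

Indeed, in such scenarios $W\ge w_i+1$, so $1-s_i/w_i\le s_i$. Then (4) gives $\alpha_i-\gamma_i\le38$. Thus $\pi\le\gamma_i+38+38/w_i<\gamma_3$ whenever $i$ runs, although generator 3 runs too.

*Step 1: generator 1 always runs, and generator 3 does not.* If $q_1$ vanished in some scenario, then $q_1\le38$ and $q_3>0$ in all scenarios. This is $(*)$ for $i=1$. So (5) and (7) apply.

Suppose that generator 3 always runs. Then $p>0$, $\kappa\le\omega$ and $Q(S_1)=Q(S_{12})=0$. Let $\bar p$ be the value of $p$ in the highest scenario. By (5), $x\ge\omega\bar p-39$, so (7) yields

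$$(1-\omega)\omega\bar p-40\le\lambda\omega^{-4}(\omega^3-\beta).$$

Hence $\bar p=O(\omega^{-2})$ and $\beta=O(\omega^3)$. Now $g_2=0$ gives $\mathbb Eq_2=O(\omega)$. While generator 3 is free, $q_2$ is $\frac12$-Lipschitz in $\xi$. So $q_2\le20$ in all scenarios, which is $(*)$ for $i=2$.

Thus $q_3=0$ in the lowest scenario, and $q_3\le\xi-1$ in every scenario. Moreover $u>0$. Otherwise $q_2\le q_3$ and $q_2+q_3\le38$ in all scenarios, which again is $(*)$ for $i=2$.

*Step 2: $a_2$ and $a_3$ are $O(1)$.* Where generator 3 runs, $1-s_3\le s_3/\omega$. Hence (4) gives $a_3\le38/\omega$, and $0<\omega p=O(1)$ in the highest scenario. By (5), $x=O(1)$, and $\omega p=O(1)$ in all scenarios. Equation (7) becomes

$$\beta=\omega^3+\frac{2+\omega}{\omega}Q(S_1)+O(\omega^4).\tag{8}$$

In particular $S_{123}\neq\emptyset$, so $u<25$. As the demand grows, the sets therefore occur in the order $S_1,S_{12},S_{123},S_{13}$. We have $q_2=0$ on $S_1$ and $q_2=25$ on $S_{13}$.

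Suppose that

$$q_3\le a_3s_3\quad\text{in all scenarios in }I_1\cap S_{13}.\tag{9}$$

By (8), the set $I_2\cup I_3$ and the critical demands together have probability at most $2\beta$. So (4) gives

$$0\le\mathbb E[q_3-a_3s_3]\le\beta(38-a_3/2)+76\beta,$$

that is, $a_3\le228$. If $a_3>3/\omega$, then (9) holds because $q_3\le2$ on $I_1$, and we get a contradiction. Hence $a_2<a_3\le3/\omega$.

Suppose next that $I_1\cap S_{13}$ contains a scenario. Then $q_2\ge23$ in all scenarios, so $Q(S_1)=0$ and $\beta=O(\omega^3)$. From $g_2=0$ we obtain the contradiction

$$23\le\mathbb Eq_2\le\big(\omega+O(\omega^3)\big)\big(5/\omega+O(1)\big).$$

Thus there is no such scenario, and (9) holds trivially. Consequently $a_3$ and $a_2$ are $O(1)$, and $Q(S_{13})=O(\omega^3)$.

*Step 3: generator 2 always runs.* Wherever $s_2>0$, we now have $\pi-\gamma_2=2/\omega+O(1)$. So $g_2=0$ reads

$$\mathbb Eq_2=2Q(S_{12})+\beta/\omega+O(\omega+\beta).\tag{10}$$

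This gives $\beta=O(\omega)$, and then $Q(S_1)=O(\omega^2)$ by (8). Hence $Q(S_{12})=1-O(\omega)$ and $\mathbb Eq_2\ge2-O(\omega)$. If $q_2$ vanished in the lowest scenario, we would have $\mathbb Eq_2\le\mathbb E\xi-1=1+O(\omega^3)$. So generator 2 always runs.

It follows that $Q(S_1)=0$, and that $\kappa\le\omega$ and $p=O(1)$ in all scenarios. Equations (8), (10) and (5) give in turn $\beta=O(\omega^3)$, $\mathbb Eq_2=2+O(\omega)$ and $x=O(\omega)$. With $\varphi:=(\beta-\omega^3)/\omega^5$, equation (7) becomes

$$x/\omega=-\lambda\varphi+O(\omega).\tag{11}$$

In particular $\varphi=O(1)$.

*Step 4: the thresholds.* By (5), $S_{123}$ is the part of $[1,39]$ strictly between

$$t_0:=u+\omega a_3-x\qquad\text{and}\qquad t:=50-u+\omega(a_2+25)-x.\tag{12}$$

Since $t>24$, the upper tail $\{\xi>t_0\}$ has probability $\omega^3+O(\omega^5)$. It therefore differs from $I_2$ by a set of probability $O(\omega^5)$. On $S_{123}$ we have $q_3=(\xi-t_0)/(2+\omega)$. Dividing $g_3=0$ by $\omega^3$ gives $a_3=(18-u)/2+O(\omega)$, or

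$$2a_2=18-3u+O(\omega).$$

By (5), the equation $g_2=0$ can be written as

$$2+x-\omega\mathbb Ep=\kappa_0\big(\mathbb Ep+2/\omega+16-b\big)+O(\omega^2).$$

As $\mathbb Ep=a_2+2+O(\omega)$, this says $x/\omega=2a_2+18-b+O(\omega)$. Together with (11) and (12), we obtain

$$b=3(t-38)+\lambda\varphi+O(\omega),\qquad t_0=50-t+O(\omega).$$

If $t\ge39$, then $\varphi\ge1-O(\omega^2)$, and so $b>\lambda$. If $t\le37$, then $\varphi\le O(\omega^2)$, and so $b<0$. Hence $t\in(37,39)$ and $t_0\in(10,14)$. Since also $x=O(\omega)$ and $a_2=O(1)$, the point belongs to $\mathcal R$. ∎

### 4.2 Reduction to a scalar equation

On $\mathcal R$ we use the affine coordinates $X:=x/\omega$, $a_2$ and $t$, with $t$ as in (12). Let $H$ be the conditional distribution function of $Q$ on $I_3$. We also write $H(T)$ for the conditional probability of an interval $T$. Put

$$r=r(t):=\int_{37}^tH(\xi)\,d\xi .$$

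Define $e=(e_1,\dots,e_4)$ and $m$ by

$$Q(I_2)=\omega^3+\omega^6e_1,\qquad Q(I_3)=\omega^5+\omega^6e_2,$$

$$\mathbb E[\xi\mid I_1]=2+\omega m,\qquad\mathbb E[\xi\mid I_2]=18+\omega e_3,\qquad\mathbb E[\xi\mid I_3]=38+\omega e_4.$$

All five numbers are $O(\omega)$, and they vanish for $Q=P$.

On $\mathcal R$, the only critical demand in $\operatorname{supp}P$ is $t$, where $q_2=25$. The slope $s_i$ at $t$ is a convex combination of its values on $S_{123}$ and $S_{13}$. So the selections of player $i$ are described by one number

$$h_i\in[H(t-),H(t)],$$

the share of $I_3$ that this player counts as belonging to $S_{123}$. The two endpoints give the one-sided derivatives of $U_i$. The price at $t$ exceeds $\gamma_3$ and $\gamma_1$. Hence, by Proposition 3.2(a), multipliers satisfying (2) correspond to vectors $h$ with

$$h_1,h_3\in\{H(t-),H(t)\},\qquad h_2\in[H(t-),H(t)].\tag{13}$$

**Lemma 4.2** *There are smooth functions $\rho_1,\rho_2,\rho_3$ of $(t,r,h,e)\in[37,39]\times[0,2]\times[0,1]^3\times[-1,1]^4$, which together with their first derivatives are $O(1)$, such that the following holds.*

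*If $\alpha\in\mathcal R$ and $g_1=g_2=g_3=0$, then*

$$(1+\omega\rho_1)\,b+(1+\omega\rho_2)\,m=3(t-38)+\lambda h_1+\omega\rho_3.\tag{14}$$

*For arbitrary $\alpha\in\mathcal R$ and arbitrary selections, (14) holds up to an error $O(\omega^{-3}\max_i|g_i|)$.*

*Conversely, let $t\in(37,39)$ and $h\in[H(t-),H(t)]^3$ satisfy (14). Then exactly one $\alpha\in\mathcal R$ has this threshold $t$ and satisfies $g_1=g_2=g_3=0$ with this $h$. At that point,*

$$x=O(\omega),\qquad a_2\in[-11,-7],\qquad a_3\in[2,4],\qquad u=50-t+O(\omega).\tag{15}$$

**Proof.** By (5), $p=(\xi+x+a_2)/(1+\omega)$ on $I_1$, while

$$p=a_2+25+\frac{\xi-t}{2+\omega}+\frac{(\xi-t)_+}{(1+\omega)(2+\omega)}\qquad\text{on }I_2\cup I_3.$$

Conditionally on $I_3$, the mean of $(\xi-t)_+$ is $38+\omega e_4-t+r$. The conditional integral of $p$ over the share $h_i$ counted as $S_{123}$ is $h_i(a_2+25)-r/(2+\omega)$. Substituting into (3) and (6) gives

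$$\begin{aligned}
\omega^{-1}g_1&=-X-\lambda h_1+\omega R_1,\\
\omega^{-1}g_2&=X-2a_2-18+b+m+\omega R_2,\\
4\omega^{-3}g_3&=3t-132-2a_2+\omega R_3.
\end{aligned}\tag{16}$$

Each $R_i$ is affine in $(X,a_2,b,m)$. Its coefficients are polynomials in $(t,r,h,e)$ and rational functions of $\omega$ without a pole at $0$.

The coefficient matrix of $(X,a_2)$ in the first and third equations is $\operatorname{diag}(-1,-2)+O(\omega)$. Solving these two equations and inserting the result into the second gives (14), including the error bound.

For $g_1=g_2=g_3=0$, the solution satisfies $X=-\lambda h_1+O(\omega)$ and $2a_2=3t-132+O(\omega)$. Together with (12), this gives (15) and shows that the point lies in $\mathcal R$. ∎

For given $Q$, we solve (14) for $b$ and write it as

$$b=\Phi(t,r,h),\qquad\Phi=3(t-38)+\lambda h_1+O(\omega).\tag{17}$$

The first derivatives of the error term are also $O(\omega)$.

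### 4.3 The solution for the continuous distribution

**Lemma 4.3** *For $Q\in\mathcal Q\cup\{P\}$, every solution is proper.*

**Proof.** Suppose that generator 3 never runs. Then $\pi\le\gamma_3$ in all scenarios, since otherwise a bid slightly above $\gamma_3$ would earn it a positive profit. Moreover $q_1\ge L-24$, and $s_1\le\kappa_0$ except at critical demands. Hence the right derivative of $U_1$ is at least

$$L-24-\frac c{1+\omega}-O(\omega^2)=\frac\lambda\omega-O(1)>0,$$

a contradiction.

So $\mathbb Eq_3>0$, and $\alpha_3\ge\gamma_3$ by (4). With positive probability, the price then exceeds $\gamma_3$, and hence $\gamma_1$ and $\gamma_2$. If generator 1 or 2 never ran, it could therefore improve on its zero profit. ∎

**Proof of Theorem 1.1(i).** Under $P$ we have $h_i=H(t)=(t-37)/2$. The right-hand side of (17) is then a function of $t$ with derivative $3+\lambda/2+O(\omega)$. It runs from $-3+O(\omega)$ to $\lambda+3+O(\omega)$. By Lemmas 4.1 and 4.2, there is exactly one proper relaxed stationary point $\alpha^*$. The Jacobian of (16) with respect to $(X,a_2,t)$ has determinant $6+\lambda+O(\omega)\ne0$ there.

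By Lemma 4.3, no other point can be a solution. It remains to show that each $\alpha_i^*$ is a global best response. By (4), we need only consider bids $\alpha_i\ge\gamma_i$. In each case the other two bids are fixed and satisfy (15).

*Generator 1.* We use $x$ as its variable. By (12), $S_{123}$ consists of those $\xi$ for which $\xi+x$ lies in a fixed open interval. The lower end of this interval is in $(10,14)$ and its upper end is in $(36,40)$.

For $|x|\le\frac12$, equation (6) gives $g_1=-x-\lambda\omega H(t)+\omega\mathbb E[\kappa p]$. This is Lipschitz in $x$ with derivative $-1+O(\omega)$, so $x^*$ is optimal on this interval.

For $x\le-\frac12$, we have $\beta\le\omega^3+\omega^5$ and $\omega p\ge x$. Replacing $\kappa$ by $\min\{\kappa,\kappa_0\}$ can only decrease (6), because $c+\omega p=\omega(\pi-\gamma_1)\ge0$. Hence

$$g_1\ge-(1-\omega)x-\lambda\omega>0.$$

For $x\ge\frac12$, the set $S_1$ is empty. Wherever generator 1 runs, $\omega\kappa p\le\omega^2(x+43)\le x/2$, so (6) is almost surely at most

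$$\lambda/\omega-x/2-\lambda\omega^{-4}\mathbf 1_{S_{123}}.$$

For $x\in[\frac12,17]$, generator 1 always runs and $I_2\subset S_{123}$, so $g_1<0$. For $x\in[13,17]$, also $I_1\subset S_{123}$, so $g_1\le-\lambda\omega^{-4}/2$. For $x\ge17$, we have $g_1\le(\lambda/\omega-x/2)_+$. The integral of this last bound is at most $\lambda^2\omega^{-2}$, whereas the integral of $g_1$ over $[13,17]$ is at most $-2\lambda\omega^{-4}$. Thus $x^*$ is globally optimal.

*Generator 2.* For $\gamma_2\le\alpha_2\le\alpha_3^*$, generators 1 and 2 always run. At each demand, raising $\alpha_2$ does not increase $q_2$ and does not decrease $\pi$ or $s_2$. Hence $U_2$ is concave on this interval, which contains $\alpha_2^*$.

For $\alpha_2\ge\alpha_3^*$, we have $q_2\le q_3$ and $q_2\le20$. So all generators are free whenever generator 2 runs. Its marginal profit is then at most $20-\frac12(\gamma_3-\gamma_2)<0$. Thus $\alpha_2^*$ is globally optimal.

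*Generator 3.* For $a_3\ge0$, it does not run on $I_1$, where $p<0$. On $I_2$, generator 2 stays below capacity. On $I_3$, the profit of generator 3 is $O(1/\omega)$ by (5). Therefore, uniformly in $a_3\ge0$,

$$\omega^{-3}U_3=V(a_3)+O(\omega),$$

where

$$V(a):=\mathbb E\big[a\tilde q+\tilde q^2/2\mid I_2\big],\qquad\tilde q:=(\xi+a_2^*-a)_+/2.$$

On $[0,5]$ we have $V'(a)=(18+a_2^*-3a)/4$, which vanishes at a point of $[\frac73,\frac{11}3]$. For $a\ge5$ we have $\tilde q<a$, so $V$ is nonincreasing. Hence $V\le\max V-\frac23$ on $[5,\infty)$, and $U_3$ attains its maximum in $[0,5]$.

On $[0,5]$, all values of $p$ are $O(1)$, and $\omega^{-3}U_3'$ is Lipschitz with derivative $-\frac34+O(\omega)$. So the stationary point $a_3^*$ is the maximizer. ∎

### 4.4 Lower bounds for arbitrary scenario sets

**Lemma 4.4** *Let $H$ belong to a distribution supported on at most $K$ points. Let $\Psi(t,r,h)$ be smooth, and suppose that all first derivatives of $\Psi-3t-\lambda h_1$ are $O(\omega)$. For an interval $T\subset(37,39)$, put*

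$$E_\Psi(T):=\{\Psi(t,r(t),h)\mid t\in T,\ h\text{ satisfies (13)}\}.$$

*Then $E_\Psi(T)$ is a union of at most $5K+1$ intervals, and*

$$|E_\Psi(T)|\le(3+O(\omega))\,|T|+O(\omega)\,H(T).$$

**Proof.** Removing the atoms divides $T$ into at most $K+1$ intervals. On each of them $h$ is constant and $0\le r'\le1$. So the value of $\Psi$ changes at rate $3+O(\omega)$.

At an atom $t$, there are four choices of $(h_1,h_3)$. For each choice, varying $h_2$ produces an interval of length $O(\omega)(H(t)-H(t-))$. Adding up the lengths proves the estimate. ∎

The large coefficient $\lambda$ is absent from the leading term of this bound, because (13) does not let $h_1$ vary continuously.

**Proof of Theorem 1.1(ii) and (iv).** Let $Q\in\mathcal Q$ have $K$ scenarios, and put $E:=E_\Phi((37,39))$. By Lemma 4.4,

$$|E|\le6+O(\omega)\le7<\eta\lambda.$$

If a proper M-stationary point exists, then Proposition 3.2 and Lemmas 4.1 and 4.2 give $b\in E$. Every solution is M-stationary and, by Lemma 4.3, proper. This proves (ii).

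Now suppose that $\operatorname{res}(\alpha)<\varepsilon$ for some $\alpha\in\mathcal R$. Then $\max_i|g_i|<\varepsilon$ for some $h$ satisfying (13). By Lemma 4.2, $b$ lies within $C\varepsilon$ of $E$, where $C$ depends only on the market. The set of such $b$ has measure at most

$$7+2C\varepsilon(5K+1).$$

For $\varepsilon=1/(12CK)$, this is at most $8<\eta\lambda$. This is the lower bound in (iv), with $c_1=1/(12C)$.

For the remaining claims, take $h_1=h_2=h_3$ and let $(t,h_1)$ move along the graph of $H$ with its jumps filled in. Along this curve $\Phi$ is continuous. It equals $-3+O(\omega)$ at $t=37$ and $\lambda+3+O(\omega)$ at $t=39$. So it takes the value $b$ at some $t\in(37,39)$, and Lemma 4.2 provides a Clarke stationary point in $\mathcal R$.

Moving $h_i$ to an endpoint of $[H(t-),H(t)]$ changes $g_i$ by at most $c_2Q(\{t\})$. By (15), $c_2$ can be chosen to depend only on the market. Proposition 3.2(b) then gives the bound on the residual.

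Finally, let $Q\to P$ weakly. Then $(e,m)\to0$ and $H(t)\to(t-37)/2$ uniformly on $I_3$. Every cluster point of the thresholds $t$ therefore solves (14) for $P$, and that equation has only one solution. By (16), the bids converge to $\alpha^*$. ∎

### 4.5 Independent sampling at a fixed cost

**Proof of Theorem 1.1(iii).** Fix $b$, and let $Q$ be the empirical distribution of $K$ independent draws from $P$. Almost surely the draws are distinct, and $Q\in\mathcal Q$ for all large $K$. Below, $C$ denotes constants that depend on the market but not on $K$.

Condition on which of $I_1,I_2,I_3$ contains each draw, and on the values of the draws in $I_2\cup I_3$. This fixes $e$ and $H$. With probability tending to one, the conditioning data have the following properties:

- $e\in[-1,1]^4$;
- at least $K/2$ draws lie in $I_1$, and at least $\omega^5K/2$ lie in $I_3$;
- $H(T)\ge|T|/4-K^{-3/4}$ for every interval $T\subset I_3$.

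For the last property, divide $I_3$ into $\lceil2K^{3/4}\rceil$ equal cells. By Chernoff's bound and a union bound, with probability tending to one every cell receives at least half its expected share of the draws in $I_3$. We fix conditioning data with these three properties.

Now solve (14) for $m$ instead of $b$. This gives $m=\Psi(t,r,h)$, where $\Psi$ is determined by the conditioning data and satisfies the hypothesis of Lemma 4.4. If $Q\in\mathcal Q$ and a proper M-stationary point exists, then

$$m\in E':=E_\Psi((37,39)).$$

Let $J$ be a bounded interval that meets $E'$. Let $T$ be the convex hull of the thresholds $t$ that produce a value in $J$. For two such thresholds $t<t'$, with vectors $h,h'$ as in (13), each difference $h_i'-h_i$ is within $C/K$ of $H([t,t'])$. The bounds on the derivatives of $\Psi$ therefore give

$$|J|\ge(\lambda-O(\omega))\,H(T)-C/K.$$

Combining this with Lemma 4.4 and the third property above, we obtain

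$$|E'\cap J|\le(12+O(\omega))\,H(T)+CK^{-3/4}\le\frac{13}{\lambda}|J|+CK^{-3/4}.\tag{18}$$

Conditionally, $m$ is an affine function of the mean of the independent uniform draws in $I_1$. Its density $\psi$ is log-concave, so its superlevel sets are intervals. A log-concave density is bounded by the reciprocal of its standard deviation, so $\max\psi\le C\sqrt K$. By (18),

$$\int_{E'}\psi=\int_0^{\max\psi}\big|E'\cap\{\psi>s\}\big|\,ds\le\frac{13}\lambda+CK^{-1/4}.$$

Averaging over the conditioning data and recalling that $13/\lambda=\eta$ completes the proof. ∎
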